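\documentclass{article}
\usepackage{fullpage,float}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rmean}{\textnormal{\texttt{R-Mean}}}
\newcommand{\plan}{\textnormal{\texttt{Plan}}}
\newcommand{\backup}{\textnormal{\texttt{Backup}}}
\newcommand{\rex}{\textnormal{\texttt{R-Exchange}}}
\newcommand{\rlsvi}{\textnormal{\texttt{R-LSVI-UCB}}}
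\DeclareMathOperator{\sgn}{sgn}

\title{Replicable Reinforcement Learning in\\ Linear MDPs without Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning algorithm is replicable if two runs that share a random seed, but not their data, return the same output with high probability. Eaton, Hussing, Kearns, Roth, Sengupta and Sorrell proved that near-optimal behavior in an episodic linear Markov decision process can be learned both replicably and efficiently. We give a short, self-contained proof of their guarantee using a simpler algorithm. The algorithm estimates only means and keeps one basis of the feature space per time step. Each round either certifies the current policy or doubles the determinant of a basis. Beyond elementary facts, the analysis uses only the inequalities of Hoeffding and Hadamard. It also gives more: the output is a single deterministic policy, and up to logarithms the number of trajectories falls from $d^{56}H^{62}/(\eps^{44}\rho^2)$ to $d^{12}H^{10}/(\eps^2\rho^2)$.
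\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent chooses its own data, so a chance event early in training can change everything it sees afterwards. This makes a learned policy hard to audit by training again. Impagliazzo et al.~\cite{ILPS22} proposed a strict standard for such audits: with the seed held fixed, two runs on independent data must give identical outputs, except with probability $\rho$. The first RL algorithms to meet this standard were for tabular Markov decision processes (MDPs)~\cite{EHKS23,KVYZ23}.

Eaton et al.~\cite{EHK26} extended replicability to linear MDPs with feature dimension $d$ and horizon $H$. Their main result (their Theorem~4.2) is an efficient $\rho$-replicable algorithm that takes on the order of
\begin{equation}\label{eq:old}
\frac{d^{56}H^{62}\log^5(1/\delta)}{\eps^{44}\rho^2}
\end{equation}
trajectories and returns a list of policies whose uniform mixture is $\eps$-optimal with probability $1-\delta$. The algorithm, \rlsvi, rounds the regression weights and covariance matrices of LSVI-UCB~\cite{JYWJ20}. Its replicability rests on uniform convergence of gradients, proved through vector-valued Rademacher complexity, and on a replicable covariance estimator. Its accuracy rests on self-normalized concentration over a cover of value functions, a perturbation bound for matrix inverses, a batched elliptical potential lemma, and a martingale bound.

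In this work we obtain the guarantee without any of these tools. A Bellman backup in a linear MDP is a linear function of the features, so it is determined by its values on a basis. Its value at a vector of the form $\E^\pi[\pm\phi(s_h,a_h)]$, where the sign may depend on $(s_h,a_h)$, is a plain mean that we can estimate by running $\pi$. If we plan optimistically from a basis of such vectors, the loss of the resulting policy is controlled by the expected absolute coordinates of the features it visits. When one of these expectations is large, weighting the features by the sign of that coordinate gives a new vector of the same form, and exchanging it into the basis doubles the determinant. This can happen only a few times. Since only means are estimated, rounding them makes the whole run replicable. Our contributions are the following.
\begin{enumerate}
\item We prove the episodic guarantee of~\cite{EHK26} under the same hypotheses, with a new algorithm and a smaller sample bound (Theorem~\ref{thm:main}). The proof consists of three short lemmas and Appendix~\ref{app:main}. Corollary~\ref{cor:list} restates the result in their form, as a guarantee on the list of all executed policies.
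\item We recover their generative model guarantee from two of the same lemmas (Theorem~\ref{thm:gen}).
\end{enumerate}
Basis exchange comes from the theory of barycentric spanners~\cite{AK08,MBFR23}. Section~\ref{sec:related} says what we borrow.

\section{Preliminaries}

An episodic MDP has states $\cS$, actions $\cA$, mean rewards $R_h$, transition kernels $P_h$ for $h\in[H]=\{1,\dots,H\}$, and an initial distribution $q$. An episode starts at $s_1\sim q$. At step $h$ the agent plays $a_h$, observes a reward $r_h\in[0,1]$ with conditional mean $R_h(s_h,a_h)$, and moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. We write $\E^\pi$ for the expectation over an episode of the policy $\pi$, and set
\[
V^\pi(s)=\E^\pi\Big[\sum_{h}r_h\Bigm| s_1=s\Big],\qquad V^\pi(q)=\E_{s\sim q}V^\pi(s).
\]
The \emph{backup} of $V:\cS\to\R$ at step $h$ is $(\cT_hV)(s,a)=R_h(s,a)+\E_{s'\sim P_h(\cdot\mid s,a)}V(s')$.

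\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm, $e_1,\dots,e_d$ is the standard basis, and $\sgn$ acts on vectors coordinatewise. All functions are measurable. As in~\cite{EHK26}, we assume that maxima over actions are attained and that ties are broken by a fixed rule. Running times are stated for finite $\cA$.

\subsection{Linear Markov decision processes}

\begin{definition}[Linear MDP \cite{YW19,JYWJ20}]
An MDP is linear in a known feature map $\phi:\cS\times\cA\to\R^d$ if for each $h$ there are a vector $\theta_h\in\R^d$ and an $\R^d$-valued signed measure $\mu_h$, both unknown, with
\[
R_h(s,a)=\ip{\phi(s,a)}{\theta_h},\qquad P_h(\cdot\mid s,a)=\ip{\phi(s,a)}{\mu_h(\cdot)}.
\]
\end{definition}

\begin{assumption}[Normalization]\label{asmp}
For all $s,a,h$ and all $g:\cS\to[0,1]$, we have $\|\phi(s,a)\|\le1$, $\|\theta_h\|\le\sqrt d$ and $\|\int g\,d\mu_h\|\le\sqrt d$.
\end{assumption}

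This is the normalization of~\cite{JYWJ20,EHK26}.\footnote{They write the last condition as $\|\mu_h(\cS)\|\le\sqrt d$ and use it to bound such integrals, which amounts to reading it in total variation. Our sample bounds do not depend on this reading. By John's theorem, there are linear coordinates on the span of the features, depending only on $\phi$, in which their closed symmetric convex hull lies between the balls of radii $1/\sqrt d$ and $1$. In these coordinates Proposition~\ref{prop:linear} follows from $|\cT_hV|\le H$ alone.} The parameters $\theta_h$ and $\mu_h$ enter only through the next fact.

\begin{proposition}[cf.\ \cite{JYWJ20}]\label{prop:linear}
For every $h$ and every $V:\cS\to[0,H-1]$ there is a $w\in\R^d$ with $\cT_hV=\ip{\phi}{w}$ and $\|w\|_1\le dH$.
\end{proposition}
\begin{proof}
Take $w=\theta_h+\int V\,d\mu_h$. Then $\|w\|\le H\sqrt d$, and $\|w\|_1\le\sqrt d\,\|w\|$.
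\end{proof}

\subsection{Replicability}

\begin{definition}[Replicability \cite{ILPS22,EHKS23,KVYZ23}]
An RL algorithm is $\rho$-replicable if, in every MDP of the class considered, two runs with the same internal random string and independent environment randomness return the same output with probability at least $1-\rho$.
\end{definition}

Our algorithms see data only through Algorithm~\ref{alg:mean}, a version of the replicable statistical query of~\cite{ILPS22}. We write $\rmean_\pi[Z]$ when $Z$ is a function of an episode and each sample is drawn by running $\pi$ once. A call is \emph{accurate} if its answer $\bar m$ satisfies $\|\bar m-\E Z\|_\infty\le\tau$.

\begin{algorithm}[H]
\caption{\rmean{} (after~\cite{ILPS22})}\label{alg:mean}
\begin{algorithmic}[1]
\Statex \textbf{Input:} sampler for a random vector $Z$ with entries in $[-1,1]$, tolerance $\tau$, batch size $n$
\State Let $\hat m$ be the average of $n$ fresh independent samples of $Z$
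\State For each coordinate $i$, draw a fresh uniform $\xi_i\in[0,1)$ from the shared random string
\State \Return $\bar m$, where $\bar m_i=\frac\tau2\lfloor 2\hat m_i/\tau+\xi_i\rfloor$ \Comment{always $\|\bar m-\hat m\|_\infty\le\tau/2$}
\end{algorithmic}
\end{algorithm}

\begin{lemma}[after \cite{ILPS22}]\label{lem:mean}
Suppose a procedure always makes at most $K$ calls to \rmean, each in dimension at most $p$, and that each call is determined by the earlier answers. Let
\begin{equation}\label{eq:n}
n=\Big\lceil\frac{8}{\tau^2}\Big(\frac{p^2K^2}{\rho^2}+\ln\frac{2pK}{\delta}\Big)\Big\rceil .
\end{equation}
Then all calls are accurate with probability at least $1-\delta$. Two runs with a shared random string make the same calls and receive the same answers with probability at least $1-\rho$.
\end{lemma}
\begin{proof}
Given the past, Hoeffding's inequality shows that a coordinate of a call has $|\hat m_i-\E Z_i|>\tau/2$ with probability at most $2e^{-n\tau^2/8}\le\delta/(pK)$. A union bound gives the first claim.

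Now condition on a past in which the two runs have received the same answers. Their next calls coincide, so their averages $\hat m_i,\hat m_i'$ are independent, with equal means and variances at most $1/n$. For reals $a\le b$, the difference $\lfloor b+\xi_i\rfloor-\lfloor a+\xi_i\rfloor$ is a nonnegative integer with mean $b-a$. Hence
\[
\Pr[\bar m_i\ne\bar m_i']\le\frac2\tau\,\E|\hat m_i-\hat m_i'|\le\frac2\tau\sqrt{\frac2n}\le\frac{\rho}{pK}.
\]
A union bound over the position of the first disagreement gives the second claim.
\end{proof}

\section{Tools for linear spaces}

We need two tools. The first plans from the values of the backups on a basis. The second supplies basis vectors at which those values can be estimated from episodes.

\subsection{Optimistic planning from a basis}

For each step $h$, let $x_{h1},\dots,x_{hd}$ be a basis of $\R^d$. Let $X_h$ be the matrix with these columns, and let $u_{h1},\dots,u_{hd}$ be the rows of $X_h^{-1}$. Thus every $v\in\R^d$ satisfies
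\begin{equation}\label{eq:dual}
v=\sum_j\ip{u_{hj}}{v}\,x_{hj}.
\end{equation}
Algorithm~\ref{alg:plan} is value iteration. It interpolates each backup from estimates at the basis vectors, and adds as a bonus the largest error that interpolation can make if each estimate is within $\beta$.

\begin{algorithm}[H]
\caption{\plan}\label{alg:plan}
\begin{algorithmic}[1]
\Statex \textbf{Input:} bases $X_1,\dots,X_H$, error level $\beta$, estimation routine \backup
\State $\hat V_{H+1}\gets0$
\For{$h=H,\dots,1$}
  \State $y_{hj}\gets\backup(h,j,\hat V_{h+1})$ for each $j\in[d]$
  \State $\hat Q_h(s,a)\gets\sum_j\big(y_{hj}\ip{u_{hj}}{\phi(s,a)}+\beta\,|\ip{u_{hj}}{\phi(s,a)}|\big)$, clipped to $[0,H-h+1]$
  \State $\hat V_h(s)\gets\max_a\hat Q_h(s,a)$ and $\hat\pi_h(s)\gets\arg\max_a\hat Q_h(s,a)$
\EndFor
\State \Return $\hat\pi$
\end{algorithmic}
\end{algorithm}

Because of the clipping, Proposition~\ref{prop:linear} always applies to $\hat V_{h+1}$. Let $w_h$ be the vector it gives at step $h$.

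\begin{lemma}[Optimism]\label{lem:plan}
Suppose $|y_{hj}-\ip{x_{hj}}{w_h}|\le\beta$ for all $h,j$. Then for every policy $\pi$ and state $s$,
\[
V^\pi(s)-V^{\hat\pi}(s)\le2\beta\sum_{h,j}\E^{\hat\pi}\big[\,|\ip{u_{hj}}{\phi(s_h,a_h)}|\bigm|s_1=s\big].
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:dual}, $\cT_h\hat V_{h+1}=\sum_j\ip{u_{hj}}{\phi}\ip{x_{hj}}{w_h}$. So before clipping we have, at every $(s,a)$,
\begin{equation}\label{eq:sandwich}
0\le\hat Q_h-\cT_h\hat V_{h+1}\le2\beta\sum_j|\ip{u_{hj}}{\phi}|.
\end{equation}
Clipping preserves this, since $\cT_h\hat V_{h+1}$ takes values in $[0,H-h+1]$. For any policy $\pi$, telescoping gives
\[
\hat V_1(s)-V^\pi(s)=\sum_h\E^\pi\big[\hat V_h(s_h)-(\cT_h\hat V_{h+1})(s_h,a_h)\bigm|s_1=s\big].
\]
Since $\hat V_h(s_h)\ge\hat Q_h(s_h,a_h)$, the lower bound in~\eqref{eq:sandwich} gives $V^\pi(s)\le\hat V_1(s)$. Under $\hat\pi$ we have $\hat V_h(s_h)=\hat Q_h(s_h,a_h)$, so the upper bound in~\eqref{eq:sandwich} bounds $\hat V_1(s)-V^{\hat\pi}(s)$ by the stated sum.
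\end{proof}

\subsection{Signed feature expectations}

An agent may be unable to reach any given feature vector twice. It can always run a policy again, however, and it can weight what it observes.

\begin{definition}[Probe]
A \emph{probe} for $x\in\R^d$ at step $h$ is a pair $(\pi,\sigma)$ of a policy and a function $\sigma:\cS\times\cA\to[-1,1]$ such that $\big\|x-\E^\pi[\sigma(s_h,a_h)\,\phi(s_h,a_h)]\big\|_\infty\le2\tau$.
\end{definition}

\begin{lemma}[Using and finding probes]\label{lem:probe}
Fix a step $h$, and suppose the calls below are accurate.
\begin{enumerate}
\item[(a)] Let $(\pi,\sigma)$ be a probe for $x$, let $V$ and $w$ be as in Proposition~\ref{prop:linear}, and set
\begin{equation}\label{eq:y}
y=H\cdot\rmean_\pi\big[\sigma(s_h,a_h)\,(r_h+V(s_{h+1}))/H\big].
\end{equation}
Then $|y-\ip{x}{w}|\le3dH\tau$.
\item[(b)] Given a policy $\pi$ and a vector $u\in\R^d$, set
\begin{equation}\label{eq:z}
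\sigma=\sgn\ip{u}{\phi(\cdot,\cdot)},\qquad z=\rmean_\pi\big[\sigma(s_h,a_h)\,\phi(s_h,a_h)\big]+\tau\sgn(u).
\end{equation}
Then $(\pi,\sigma)$ is a probe for $z$, and $\E^\pi|\ip{u}{\phi(s_h,a_h)}|\le\ip{u}{z}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both parts let $m=\E^\pi[\sigma(s_h,a_h)\phi(s_h,a_h)]$.

(a) Conditioning on $(s_h,a_h)$ gives $\E^\pi[\sigma(s_h,a_h)(r_h+V(s_{h+1}))]=\ip{m}{w}$. Therefore $|y-\ip{x}{w}|\le H\tau+\|m-x\|_\infty\|w\|_1\le H\tau+2dH\tau$.

(b) The answer $\bar m$ is within $\tau$ of both $m$ and $z$ in every coordinate, so $\|z-m\|_\infty\le2\tau$. Moreover,
\[
\E^\pi|\ip{u}{\phi(s_h,a_h)}|=\ip{u}{m}\le\ip{u}{\bar m}+\tau\|u\|_1=\ip{u}{z}.\qedhere
\]
\end{proof}

\section{Replicable RL with linear function approximation}

It remains to find bases for which the sum in Lemma~\ref{lem:plan} is small. We first treat a setting where they can be chosen in advance. The episodic result does not depend on that case.

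\subsection{Replicable linear RL with generative models}\label{sec:gen}

A generative model returns a reward and a next state for any requested triple $(s,a,h)$. Following~\cite{EHK26}, a \emph{core set} is a set of $k$ state-action pairs, with features $v_1,\dots,v_k$ and a distribution $\nu$ on $[k]$, such that every feature vector can be written as $\sum_i\eta_i\nu_iv_i$ with $\|\eta\|^2\le k$.

\begin{theorem}[Sample complexity with a core set]\label{thm:gen}
Let $\eps,\delta,\rho\in(0,1)$. Suppose we have a generative model and a core set of size $k$ for a linear MDP satisfying Assumption~\ref{asmp}. There is an efficient $\rho$-replicable algorithm that draws
\[
O\Big(\frac{d^3kH^5}{\eps^2}\Big(\frac{d^2H^2}{\rho^2}+\log\frac1\delta\Big)\Big)
\]
samples and, with probability at least $1-\delta$, returns $\hat\pi$ with $V^\pi(s)-V^{\hat\pi}(s)\le\eps$ for all $\pi$ and $s$.
\end{theorem}

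For comparison, the bound in \cite[Theorem~4.1]{EHK26} is of order $d^6k^3H^{23}\log(H/\delta)/(\eps^8(\rho-2\delta)^2)$. Our algorithm selects a basis among the core features and calls \plan{} once. Appendix~\ref{app:gen} has the proof.

\subsection{Replicable linear RL with exploration}\label{sec:explore}

In the episodic setting the bases must be learned. Algorithm~\ref{alg:main} starts from the vectors $\tau e_j$, which are so short that the zero weight function gives a probe for them. Each round plans a policy and then tests each of the $dH$ terms in Lemma~\ref{lem:plan}. A failed test supplies a new basis vector together with its probe.

\begin{algorithm}[H]
\caption{\rex}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} accuracy $\eps$, failure probability $\delta$, replicability parameter $\rho$, shared random string
\State $\tau\gets\eps/(12d^2H^2)$; \ $\beta\gets3dH\tau$; \ $L\gets\lceil\log_2(2/\tau)\rceil$; \ $K\gets2dH(dHL+1)$; \ $n$ as in~\eqref{eq:n} with $p=d$
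\State For all $h,j$, set $x_{hj}\gets\tau e_j$ and store with it the pair $(\pi_0,0)$, where $\pi_0$ always plays a fixed action
\Loop
  \State $\hat\pi\gets\plan(X_1,\dots,X_H,\beta,\backup)$, where $\backup(h,j,V)$ is~\eqref{eq:y} for the pair stored with $x_{hj}$
  \State For all $h,j$, compute $\sigma_{hj}$ and $z_{hj}$ by~\eqref{eq:z} at step $h$, with $\pi=\hat\pi$ and $u=u_{hj}$
  \If{$\ip{u_{hj}}{z_{hj}}\le2$ for all $h,j$}
    \State \Return $\hat\pi$
  \EndIf
  \State For the first $(h,j)$ with $\ip{u_{hj}}{z_{hj}}>2$, set $x_{hj}\gets z_{hj}$ and replace its pair by a copy of $(\hat\pi,\sigma_{hj})$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Sample complexity of \rex]\label{thm:main}
Consider an episodic linear MDP satisfying Assumption~\ref{asmp}, and let $\eps,\delta,\rho\in(0,1)$. Algorithm~\ref{alg:main} is $\rho$-replicable, even if the sequence of all policies it executes is counted as part of its output. With probability at least $1-\delta$, the deterministic policy $\hat\pi$ that it returns satisfies
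\[
V^\pi(q)-V^{\hat\pi}(q)\le\eps\qquad\text{for every policy }\pi.
\]
With $L=O(\log(2dH/\eps))$, the number of trajectories is always at most
\begin{equation}\label{eq:new}
Kn=O\Big(\frac{d^{12}H^{10}L^3}{\eps^2\rho^2}+\frac{d^6H^6L\log(1/\delta)}{\eps^2}\Big).
\end{equation}
The number of arithmetic operations and feature evaluations is polynomial in $Kn$ and $|\cA|$.
\end{theorem}

An exchange multiplies $\det X_h$ by the tested quantity $\ip{u_{hj}}{z_{hj}}$, so the loop ends quickly. When it ends, Lemma~\ref{lem:probe} shows that each term in Lemma~\ref{lem:plan} is at most $2$ on average over $s_1\sim q$. Replicability is then immediate from Lemma~\ref{lem:mean}. Appendix~\ref{app:main} has the proof.

The conclusion of \cite[Theorem~4.2]{EHK26} concerns a list of policies, and the list with the single entry $\hat\pi$ satisfies it. Their list also records the policies that were executed, each for the same number of episodes. We can keep that property by continuing to play $\hat\pi$.

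\begin{corollary}[List of executed policies]\label{cor:list}
Under the same hypotheses, there is an efficient $\rho$-replicable algorithm that executes policies $\pi^1,\dots,\pi^T$ for $M$ episodes each and outputs this list. With probability at least $1-\delta$,
\[
\frac1T\sum_{t=1}^T\big(V^\pi(q)-V^{\pi^t}(q)\big)\le\eps\qquad\text{for every policy }\pi.
\]
The total number $MT$ of trajectories is $O(H/\eps)$ times the bound~\eqref{eq:new}.
\end{corollary}

Since $L^3=O(dH/\eps)$, for $\delta\le1/2$ this total is $O(d^{13}H^{12}\log(1/\delta)/(\eps^4\rho^2))$, which is within~\eqref{eq:old}.

\subsection{Limitations}

The simplification comes from changing the algorithm: we reprove the guarantees of~\cite{EHK26}, and do not reanalyze \rlsvi{} or their regression and covariance estimators. We use fresh episodes for every mean and a plain union bound over all of them, so the exponents of $d$ and $H$ are unlikely to be tight. We report no experiments.

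\section{Related work}\label{sec:related}

\textbf{Linear function approximation in RL.}\quad
Linear MDPs were introduced in~\cite{YW19,JYWJ20}. Lemma~\ref{lem:plan} is the standard optimism argument, as in~\cite{JYWJ20}, with a different bonus. Algorithms that either certify a policy or make measurable progress go back to Kearns and Singh~\cite{KS02}, and Jiang et al.~\cite{JKA17} measure such progress by volume.

\medskip\noindent
\textbf{Barycentric spanners.}\quad
Exchanging basis vectors until the determinant stops doubling is the method of Awerbuch and Kleinberg~\cite{AK08}. Spanners indexed by policies have been used for exploration in~\cite{GMR22,MBFR23,MRO26}. Our shift by $\tau\sgn(u)$ in~\eqref{eq:z} is the $\ell_\infty$ analogue of the perturbation in the error-tolerant spanner algorithm of Mhammedi et al.~\cite{MBFR23}. Fan~\cite{Fan26}, working under linear Bellman completeness, also starts a spanner from a small multiple of the identity, counts exchanges by Hadamard's inequality, and replays stored policies for fresh data. The step we have not seen elsewhere is to build the basis from \emph{sign-weighted} feature expectations and pair it with an $\ell_1$ bonus. The signs let first moments control a pointwise bonus. The basis then needs testing only against the current greedy policy, so no policy cover or regression is required.

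\medskip\noindent
\textbf{Replicability.}\quad
The definition, and the fact that statistical queries can be answered replicably by randomized rounding, are due to Impagliazzo et al.~\cite{ILPS22}. Later work treats bandits~\cite{EKK23,DB26} and tabular RL~\cite{EHKS23,KVYZ23,HLYY26}. Hopkins et al.~\cite{HLYY26} prove an episodic lower bound that scales as $1/(\eps^2\rho^2)$ up to logarithms. Tabular MDPs are linear, so the powers of $\eps$ and $\rho$ in~\eqref{eq:new} match that bound. The closest work to ours is~\cite{EHK26}, which contains the only earlier proof we know of for episodic linear MDPs.

\section{Conclusion and future work}

A linear MDP can be solved from polynomially many approximate means, and replicability follows by rounding them. Two questions remain. What is the best dependence on $d$ and $H$ for a replicable learner? And can the argument be carried out under linear Bellman completeness alone, where the backup of our bonus need not be linear?

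\appendix

\section{Proofs for Section~\ref{sec:gen}}\label{app:gen}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
After restricting to the span of the features, we may assume that $v_1,\dots,v_k$ span $\R^d$. Awerbuch and Kleinberg~\cite{AK08} give a deterministic polynomial-time algorithm that selects, from any finite spanning set, a basis in which every member of the set has all coordinates in $[-2,2]$. Use this basis at every step $h$. By the core set property, for all $s,a,h,j$,
\[
|\ip{u_{hj}}{\phi(s,a)}|\le2\sum_i|\eta_i|\nu_i\le2\sqrt k.
\]
Run \plan{} with $\tau=\eps/(4dH^2\sqrt k)$ and $\beta=H\tau$. Let $\backup(h,j,V)$ be $H\cdot\rmean[(r+V(s'))/H]$, where $(r,s')$ is drawn from the generative model at step $h$ and the $j$th selected pair. Lemma~\ref{lem:mean}, with $K=dH$ and $p=1$, gives replicability and the stated bound on the number $Kn$ of samples. With probability at least $1-\delta$ all calls are accurate, which means $|y_{hj}-\ip{x_{hj}}{w_h}|\le\beta$. Lemma~\ref{lem:plan} then bounds the loss at every state by $2\beta\cdot dH\cdot2\sqrt k=\eps$.
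\end{proof}

\section{Proofs for Section~\ref{sec:explore}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Termination.} This part holds whether or not the calls are accurate. Each $z_{hj}$ is an average of vectors of norm at most $1$, moved by at most $3\tau/2$ in each coordinate. So every column of $X_h$ has norm at most $1+\frac32\tau\sqrt d\le2$, and Hadamard's inequality gives $\det X_h\le2^d$. Initially $\det X_h=\tau^d$. By~\eqref{eq:dual} and linearity of the determinant in column $j$, replacing $x_{hj}$ by $z_{hj}$ multiplies $\det X_h$ by $\ip{u_{hj}}{z_{hj}}>2$. Hence each $X_h$ stays invertible and changes at most $d\log_2(2/\tau)\le dL$ times. There are therefore at most $dHL+1$ rounds. Each makes $2dH$ calls to \rmean, for a total of at most $K$.

\emph{Replicability.} Every call, including the policy it executes, is determined by the earlier answers, and so is the output. The sampled entries lie in $[-1,1]$, because $0\le\hat V_{h+1}\le H-1$ and $\|\phi\|\le1$. Lemma~\ref{lem:mean} thus gives the replicability claim. It also shows that all calls are accurate with probability at least $1-\delta$.

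\emph{Accuracy.} Suppose all calls are accurate. The pair stored with $x_{hj}$ is then always a probe for it at step $h$. This holds initially because $\|\tau e_j\|_\infty\le2\tau$, and after an exchange by Lemma~\ref{lem:probe}(b). By Lemma~\ref{lem:probe}(a), the hypothesis of Lemma~\ref{lem:plan} holds in every round. Apply that lemma in the last round, average over $s_1\sim q$, and use Lemma~\ref{lem:probe}(b) and the stopping rule. For every $\pi$ this gives
\[
V^\pi(q)-V^{\hat\pi}(q)\le2\beta\sum_{h,j}\E^{\hat\pi}|\ip{u_{hj}}{\phi(s_h,a_h)}|\le2\beta\sum_{h,j}\ip{u_{hj}}{z_{hj}}\le4\beta dH=\eps.
\]

\emph{Cost.} By~\eqref{eq:n}, $Kn=O\big(\tau^{-2}(d^2K^3/\rho^2+K\log(1/\delta))\big)$. Substituting $K=O(d^2H^2L)$ and $\tau^{-2}=O(d^4H^4/\eps^2)$ gives~\eqref{eq:new}. A planned policy is stored as the vectors $u_{hj}$ and numbers $y_{hj}$ of its round, and a sign function as one vector. Evaluating $\hat\pi_h$ or $\hat V_h$ at a visited state takes $O(d^2|\cA|)$ operations. Apart from processing episodes, each round inverts at most $H$ matrices of size $d\times d$.
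\end{proof}

\subsection{Proof of Corollary~\ref{cor:list}}

\begin{proof}
Run Algorithm~\ref{alg:main} with accuracy $\eps/2$, let $K$ and $n$ be its parameters, and put $M=n$. Record the policy executed in each call to \rmean. Then execute and record $\hat\pi$, in batches of $M$ episodes, until the list has $T=\lceil2HK/\eps\rceil$ entries. By Theorem~\ref{thm:main} the list is $\rho$-replicable. At most $K$ entries differ from $\hat\pi$, and each of these loses at most $H$. With probability at least $1-\delta$, the average loss is therefore at most $KH/T+\eps/2\le\eps$. Finally, $MT=O(HKn/\eps)$.
\end{proof}

\end{document}
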